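# Which noise covariances survive a tight variational bound in nonlinear Gaussian belief networks?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonlinear Gaussian belief network with correlated visible noise can be fitted by a fully factorized Gaussian variational bound, and a graph can be read from the fitted noise precision. We determine what the population bound does to this noise when depth and width are unrestricted. For sigmoid or tanh units and $p\ge2$ observed variables, the bound can be made asymptotically tight for every bounded density with $2p$ finite moments. Suppose the data come from such a network, with output weights $\mathbf B_0\neq0$ and noise covariance $\Sigma_0$. Along any asymptotically tight sequence, every limit of the fitted noise covariance is dominated by the singular matrix $\Sigma_0-\mathbf B_0(\mathbf B_0^T\Sigma_0^{-1}\mathbf B_0)^+\mathbf B_0^T$, so the fitted precision diverges. If $\operatorname{rank}\mathbf B_0\ge2$, every positive semidefinite matrix so dominated occurs as a limit. We also treat networks whose signal has finite diameter $D$ in noise units. Whatever their size and dimension, they improve on the deficit of the best Gaussian fit by a factor of at most $Ce^{CD^2}$. With arbitrary factorized posteriors, the same holds relative to one layer of at most $p$ orthogonal units, and there the order $D^2$ of the exponent is sharp.

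**Keywords:** belief networks; graphical models; mean-field variational inference; universal approximation.

## 1 Formulation

Let $X\in\mathbb R^p$ be an observed vector whose coordinates share nonlinear hidden causes and whose noise terms interact along a graph. The source manuscript (Anonymous, n.d.) describes such data by the belief network of Frey and Hinton (1999) with a non-diagonal visible covariance. Written with column vectors and with biases included, the model is

$$
\begin{aligned}
X&=c_0+\mathbf B\varphi(H_1)+E, && E\sim\mathcal N_p(0,\Sigma),\\
H_l&=c_l+\mathbf B_{l+1}\varphi(H_{l+1})+F_l, && 1\le l<L,\\
H_L&=c_L+F_L .
\end{aligned}
$$

The activation $\varphi$ acts coordinatewise. The noise vectors are independent, centered, nondegenerate Gaussians, and each $F_l$ has diagonal covariance. We call $S=c_0+\mathbf B\varphi(H_1)$ the *signal*. The graph is the off-diagonal support of $\Omega=\Sigma^{-1}$.

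A network, including its depth and widths, is denoted by $\theta$. Its joint density is $f_\theta(x,h)$ and its visible density is $\bar f_\theta$. We write $\gamma$ for a standard normal density, $\operatorname{Ent}$ for differential entropy, and $x_{-1}=(x_2,\dots,x_p)$.

### 1.1 Objective function

The variational bound at a point $x$ is

$$
\mathcal L_\theta(x)=\sup_q\ \mathbb E_q\log\frac{f_\theta(x,H)}{q(H)},
$$

where $q$ ranges over products of univariate normal densities, one for each hidden unit. For data with density $g$, define the *deficit*

$$
\Delta(\theta)=\inf_q\ \operatorname{KL}\big(g(x)q(h\mid x)\,\big\|\,f_\theta(x,h)\big),
$$

with $q(\cdot\mid x)$ in this family. When the entropy is finite, optimizing separately at each $x$ gives

$$
\Delta(\theta)=-\operatorname{Ent}(X)-\mathbb E\mathcal L_\theta(X). \tag{1.1}
$$

Maximizing the population bound therefore minimizes $\Delta$. A sequence of networks is *asymptotically tight* if its deficit tends to zero. Allowing arbitrary univariate factors in $q$ defines $\Delta^{\rm mf}\le\Delta$.

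The source manuscript estimates $\Omega$ from a penalized version of this bound and studies the excess variational risk. We ask what the bound itself favors. *If the network is large enough to remove the deficit, which noise covariances can it have?* Theorems 2.1 and 2.2 give the two halves of the answer, stated in Corollary 2.5. Theorem 2.6 treats the complementary regime in which the activation, output weights and precision stay bounded.

The closest results concern variational autoencoders. Dai and Wipf (2019) obtain tightness as a scalar noise variance vanishes, using an arbitrary deterministic decoder and a full-covariance encoder. For non-Gaussian data and fixed latent dimension, they show that an optimal model can always be improved by lowering that variance. Theorem 2.1 allows growing latent dimension, arbitrary priors and matrix-valued noise, and identifies the part of the noise that can remain. Their tightness result does not cover our model, where every unit is random and $q$ factorizes across all layers. Indeed, with a diagonal encoder the zero-noise limit generally retains a gap (Reizinger et al., 2022).

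Shekhovtsov et al. (2022) show that an exactly tight Gaussian autoencoder is linear. Their stability theorem is for finite spaces, with a constant depending on the smallest posterior probability. Theorem 2.6 is a stability theorem for continuous belief networks, uniform in dimension, width and depth. Bias in fitted noise variances was observed by Yacoby et al. (2020), and the preference of factorized posteriors for orthogonal weights by Ilin and Valpola (2005).

## 2 Theoretical properties

**Condition 1.** The data are $X=S_0+E_0$, where $E_0\sim\mathcal N_p(0,\Sigma_0)$ is independent of $S_0$ and $\Sigma_0\succ0$. The vector $S_0$ is bounded or has an atom.

Let $V$ be the linear space parallel to the affine hull of the support of $S_0$, and let $\mathbf B_0$ have column space $V$. Put $\Omega_0=\Sigma_0^{-1}$ and

$$
\Sigma_*=\Sigma_0-\mathbf B_0(\mathbf B_0^T\Omega_0\mathbf B_0)^+\mathbf B_0^T,
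$$

where $+$ denotes the pseudoinverse. Data from a sigmoid, tanh or ReLU network satisfy Condition 1, with $\mathbf B_0$ its output weight matrix.

**Theorem 2.1.** *Under Condition 1, let $\theta_n$ be networks of any sizes with $\Delta(\theta_n)\to0$. Their noise covariances $\Sigma_n$ are bounded, and every limit point $\Sigma$ satisfies $\Sigma\preceq\Sigma_*$. This remains true for arbitrary hidden prior densities, arbitrary measurable signals, and Gaussian $q$ with full covariance.*

*Proof of Theorem 2.1.* Write $f_n=f_{\theta_n}$. By Pinsker's inequality there are densities $g_n(x,h)=g(x)q_n(h\mid x)$, with $q_n$ Gaussian, such that $\epsilon_n=\|f_n-g_n\|_1\to0$. The characteristic function of $\bar f_n$ is bounded in modulus by $e^{-\xi^T\Sigma_n\xi/2}$ and converges uniformly to that of $g$. Hence $\Sigma_n$ is bounded.

Pass to a subsequence with $\Sigma_n\to\Sigma$. Fix a unit vector $e$, and set $v_n=\Sigma_n^{1/2}e\to v=\Sigma^{1/2}e$. For an integer $K\ge1$, $|t|<K$ and $\tau=(K+t)/(2K)$, define

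$$
A_t[F](x)=\int F(x-Kv_n,h)^{1-\tau}F(x+Kv_n,h)^\tau\,dh .
$$

Where the prior is positive, $\log f_n(x+sv_n,h)+s^2/2$ is affine in $s$. Thus

$$
A_t[f_n](x)=e^{(t^2-K^2)/2}\bar f_n(x+tv_n).
$$

Hölder's inequality and $|a^\tau-b^\tau|\le|a-b|^\tau$ give $\|A_t[f_n]-A_t[g_n]\|_1\le\epsilon_n^\tau+\epsilon_n^{1-\tau}$. Along a further subsequence, for almost every $x$, every $K$ and every rational $|t|<K$, we therefore have

$$
\Lambda_n(t):=\log A_t[g_n](x)\longrightarrow\Lambda(t)-K^2/2,
\qquad \Lambda(t):=\log g(x+tv)+t^2/2. \tag{2.1}
$$

Fix one such $x$.

Let $q_\pm=q_n(\cdot\mid x\pm Kv_n)$. Then $q_-^{1-\tau}q_+^\tau=\sqrt{q_-q_+}\,e^{tQ}$ for a quadratic polynomial $Q$. Choose affine coordinates in which $\sqrt{q_-q_+}$ is proportional to $\gamma$ and $Q=\text{const}+\sum_i(c_iz_i-\lambda_iz_i^2/2)$. Integrability of $q_\pm$ forces $|\lambda_i|<1/K$. (Shekhovtsov et al. use integrability similarly in the exact case.) Gaussian integration gives

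$$
\Lambda_n''(t)=\sum_i\left[\frac{c_i^2}{(1+\lambda_it)^3}+\frac{\lambda_i^2}{2(1+\lambda_it)^2}\right].
$$

Whatever the number of terms, it follows that

$$
0\le\Lambda_n''(s)\le\Big(\frac{K+R}{K-R}\Big)^3\Lambda_n''(t)\qquad(|s|,|t|\le R<K).
$$

The same inequalities hold for second differences with a common step. Taking rational points and steps, they pass through (2.1) to the smooth function $\Lambda$. Letting $K\to\infty$ shows that $\Lambda''$ is a nonnegative constant.

With $W=v^T\Omega_0S_0$, Condition 1 gives

$$
\Lambda''(t)=1-v^T\Omega_0v+\frac{d^2}{dt^2}\log\mathbb E[e^{tW}\mid X=x].
$$

So $W$ is normal or constant given $X=x$. This conditional law is equivalent to the law of $W$, which has bounded support or an atom. Hence $W$ is constant, and

$$
\mathbf B_0^T\Omega_0v=0,\qquad v^T\Omega_0v\le1 .
$$

Since $e$ was arbitrary, $\Omega_0^{1/2}\Sigma^{1/2}$ is a contraction with range in $(\Omega_0^{1/2}V)^\perp$. Therefore $\Omega_0^{1/2}\Sigma\Omega_0^{1/2}$ is dominated by the orthogonal projection onto that space. This is the inequality $\Sigma\preceq\Sigma_*$. □

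We next show that the deficit can be removed.

**Condition 2.** The activation is continuously differentiable, and $\varphi'$ is positive, bounded and nonconstant.

This includes sigmoid, tanh and softplus.

**Theorem 2.2.** *Assume Condition 2 and $p\ge2$. Let $X$ have a bounded density and $\mathbb E|X|^{2p}<\infty$. For every $\Sigma'\succ0$ there are networks with $\Delta(\theta_n)\to0$ and $\Sigma_n=t_n\Sigma'$, where $t_n\to0$.*

In particular, an asymptotically tight sequence can display any prescribed graph.

*Proof of Theorem 2.2.* We find transformations of the data that a network can undo at negligible variational cost, and use them to bring $X$ close to a Gaussian. The transformations are coupling maps as in Dinh et al. (2017), and cube permutations in the spirit of Lax (1971).

**Part I: Adding layers.** Throughout this proof, data vectors have bounded densities and finite second moments, hence finite entropies. For a fixed network, $\mathcal L_\theta$ is lower semicontinuous, being a supremum of continuous functions. Any fixed $q$ shows that $\mathcal L_\theta(x)\ge-C_\theta(1+|x|^2)$.

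By reparameterization, a unit may use any activation

$$
\psi(u)=\alpha+\beta\varphi(\alpha'+\beta'u),\qquad \beta,\beta'>0. \tag{2.2}
$$

We may also use identity units. Indeed, $\varphi_K(u)=K\{\varphi(u/K)-\varphi(0)\}/\varphi'(0)$ tends to $u$, and $|\varphi_K(u)|\le C|u|$. Replace the identity units of $\theta$ by $\varphi_K$ to obtain $\theta_K$. Dominated convergence for each $q$ gives $\liminf_K\mathcal L_{\theta_K}\ge\mathcal L_\theta$, and the quadratic lower bound is uniform in $K$. By Fatou's lemma, $\limsup_K\Delta(\theta_K)\le\Delta(\theta)$. The visible noise is unchanged.

Let $\Gamma(X)$ be the infimum of the deficit for data $X$ over networks with diagonal visible covariance. Applying (1.1) and Fatou's lemma to each fixed network yields

$$
X_n\to X'\text{ in }L^2,\quad \operatorname{Ent}(X_n)\to\operatorname{Ent}(X')
\quad\Longrightarrow\quad \limsup_n\Gamma(X_n)\le\Gamma(X'). \tag{2.3}
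$$

**Lemma 2.3.** *We have $\Gamma(X)\le\Gamma(X')$ in each of the following cases.*

*(i) $X=(\psi(X_1'),X'_{-1})$, with $\psi$ as in (2.2) and $X'_1$ bounded.*

*(ii) $X=(X_1'+k(X'_{-1}),X'_{-1})$, with $k$ bounded and measurable.*

We call the map in (ii) a *shear*. Its inverse is also a shear, so shears along any coordinate preserve $\Gamma$.

*Proof of Lemma 2.3.* Take a network for $X'$ with bound $\mathcal L'$ and diagonal precision $\Omega'$. Turn its visible layer into a hidden layer $G$, and give $G_i$ the variational factor $\mathcal N(x_i',s_i)$. Apart from the entropy of these factors, the old network now contributes $\mathcal L'(x')-\frac12\sum_i\Omega'_{ii}s_i$.

For (i), let the new visible vector be $(\psi(G_1),G_{-1})$ plus noise of covariance $t\mathbf I$. Set $s_1=t/\psi'(x_1')^2$ and $s_i=t$ for $i\ge2$. Then

$$
\mathcal L(x)\ge\mathcal L'(x')-\frac12\sum_i\Omega'_{ii}s_i-\log\psi'(x_1')
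+\frac12-\frac{\mathbb E_q\{\psi(G_1)-\psi(x_1')\}^2}{2t}. \tag{2.4}
$$

As $t\to0$, the last fraction tends boundedly to $1/2$. Now use $\operatorname{Ent}(X)=\operatorname{Ent}(X')+\mathbb E\log\psi'(X_1')$ in (1.1).

For (ii), let $G$ consist of identity units and insert a layer below it. This layer has identity units $G_i'$ with mean $G_i$ and variance $s_i$. It also has finitely many $\varphi$-units $Z_m$ with mean $w_m^TG_{-1}+\alpha_m$ and variance $\tau$. The visible mean is

$$
\Big(G'_1+\sum_m\beta_m\varphi(Z_m),\ G'_{-1}\Big),
$$

and the visible variances are $t_i$. Give $G_i'$ the factor $\mathcal N(x_i',t_i)$ and $Z_m$ the factor $\mathcal N(w_m^Tx_{-1}+\alpha_m,\tau)$. The entropies cancel the Gaussian normalizing constants, leaving

$$
\begin{aligned}
2\{\mathcal L'(x')-\mathcal L(x)\}\le{}&\sum_i\Big(\Omega'_{ii}s_i+\frac{t_i}{s_i}\Big)+\frac1\tau\sum_m\sum_{i\ge2}w_{mi}^2s_i\\
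&+\frac1{t_1}\mathbb E_q\Big\{k(x_{-1})-\sum_m\beta_m\varphi(Z_m)\Big\}^2 .
\end{aligned}\tag{2.5}
$$

By Hornik (1991), one-hidden-layer sums with a bounded nonconstant activation are dense in $L^2$ of every finite measure. This applies to $\varphi(\cdot+a)-\varphi$ for a suitable $a$, and hence to $\varphi$.

Choose $s_1$ small, and then $t_1/s_1$ small. Next choose $\beta_m,w_m,\alpha_m$ so that the mean squared error in approximating $k(X_{-1})$ is small relative to $t_1$. Then choose $\tau$ small, using that $\varphi$ is Lipschitz. Finally, for $i\ge2$, choose $s_i$ and then $t_i/s_i$ small. The expectation of the right side of (2.5) becomes arbitrarily small. Since shears preserve entropy, (ii) follows. □

**Lemma 2.4.** *(i) Permuting finitely many cubes of a grid $\delta\mathbb Z^p$ by translations preserves $\Gamma$.*

*(ii) Let $X_1$ be bounded, $\lambda>0$, and $A\subset\mathbb R^{p-1}$ measurable. Obtain $X'$ by multiplying $X_1$ by $\lambda$ when $X_{-1}\in A$. Then $\Gamma(X)\le\Gamma(X')$.*

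*Proof of Lemma 2.4.* (i) Shifting one axis-parallel line of cubes by one step is a shear. If two such lines cross, the commutator of the shifts is a 3-cycle on their common cube and one neighbor in each direction. The supports of these 3-cycles connect the grid, so they generate all even permutations of finite support. An odd permutation becomes even when the mesh is halved.

(ii) The ratios $\varphi'(a)/\varphi'(b)$ fill a neighborhood of $1$. By iteration we may assume that $\lambda$ is such a ratio. Put

$$
\psi_N(u)=N\{\varphi(a+u/N)-\varphi(a)\}/\varphi'(a),\qquad u_N=N(b-a).
$$

Uniformly for bounded $u$, we have $\psi_N'(u)\to1$ and $\psi_N'(u_N+u)\to1/\lambda$. To the first coordinate of $X$, add $\psi_N(u_N)\mathbb I_A(X_{-1})$, apply $\psi_N^{-1}$, and subtract $u_N\mathbb I_A(X_{-1})$. For large $N$ this is well defined, and by Lemma 2.3 it cannot decrease $\Gamma$. The resulting vectors converge uniformly to $X'$, and the Jacobians converge uniformly as well. Apply (2.3). □

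**Part II: Rearranging the density.** List the unit cubes $C_0,C_1,\dots$ by increasing distance of their centers from the origin. Let $T$ translate $C_j$ onto $[0,1)\times[j,j+1)\times[0,1)^{p-2}$. Then $|Tx|\le C_p'(1+|x|^p)$ for a constant $C_p'$.

Let $T_m$ agree with $T$ on $C_0,\dots,C_m$, send the displaced cubes to the vacated ones, and fix the rest. Outside $C_0\cup\dots\cup C_m$ it satisfies $|T_mx|\le|x|+\sqrt p$. So $T_mX\to TX$ in $L^2$, and all these vectors have the same entropy. Lemma 2.4 and (2.3) give $\Gamma(X)\le\Gamma(TX)$. We may therefore assume that $X$ has a bounded density, has a finite second moment, and lies in the tube $[0,1)\times[0,\infty)\times[0,1)^{p-2}$.

Fix distinct cubes $A_1,\dots,A_M$ of a grid with rational mesh, and set

$$
\zeta=\sum_k|A_k|\inf_{A_k}\gamma,\qquad \rho_k=\zeta^{-1}|A_k|\inf_{A_k}\gamma .
$$

For $\delta=1/N$, let $Q_i$ be the cubes of mesh $\delta$ in the part $x_2<N$ of the tube that have probability $w_i>0$. As $N\to\infty$, $\max_iw_i\to0$ and $\sum_iw_i\to1$. We can thus assign labels $k(i)$ so that the total probability $W_k$ of label $k$ tends to $\rho_k$. Choose rational $v_i$ with

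$$
1-\delta\le\frac{v_iW_{k(i)}}{w_i|A_{k(i)}|}\le1 .
$$

Now use Lemma 2.4 in three stages.

1. Move the $Q_i$ into the unoccupied region $x_2<0$, with disjoint ranges of $x_2$.
2. Stretch the $i$th cube along the first axis until its volume is $v_i$.
3. Cut the resulting boxes into cubes of a common finer grid, and pack those from box $i$ into $A_{k(i)}$. There is room by the choice of $v_i$.

For large $N$, the part of the tube with $x_2\ge N$ is untouched. The resulting vector $X^{(N)}$ satisfies $\Gamma(X)\le\Gamma(X^{(N)})$ and

$$
\operatorname{Ent}(X^{(N)})=\operatorname{Ent}(X)+\sum_iw_i\log\frac{w_i}{\delta^p}+\sum_k\rho_k\log\frac{|A_k|}{\rho_k}+o(1).
$$

The histograms $g_N=\sum_iw_i\delta^{-p}\mathbb I_{Q_i}$ converge in $L^1$ to the density of $X$, with convergent second moments. Fatou's lemma for the nonnegative functions $g_N\log g_N+|x|^2g_N+e^{-|x|^2}$ shows that the first two terms have a sum with nonnegative lower limit. Also,

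$$
\limsup_N\mathbb E[-\log\gamma(X^{(N)})]\le-\sum_k\rho_k\log\inf_{A_k}\gamma .
$$

A network with zero weights gives $\Gamma(X^{(N)})\le-\operatorname{Ent}(X^{(N)})-\mathbb E\log\gamma(X^{(N)})$. Together these bounds give $\Gamma(X)\le-\log\zeta$. The lower Riemann sum $\zeta$ can be taken arbitrarily close to $1$, so $\Gamma(X)=0$.

Finally, (2.4) with $\psi$ the identity needs no boundedness. It replaces any diagonal visible covariance by $t\mathbf I$ at cost $\frac t2\operatorname{Tr}\Omega'$. Apply the construction to $\Sigma'^{-1/2}X$ and transform the visible layer back. □

**Corollary 2.5.** *Assume Conditions 1 and 2, $p\ge2$, and $\mathbb E|S_0|^{2p}<\infty$.*

*(a) If $\dim V\ge2$, the limits of noise covariances along asymptotically tight sequences are exactly the matrices $0\preceq\Sigma\preceq\Sigma_*$.*

*(b) If $V\ne\{0\}$, then for every $M$ there are $\epsilon>0$ and a finite architecture with the following property. In that architecture and every larger one, each network within $\epsilon$ of the optimal population bound has $\|\Omega\|_{\rm op}>M$.*

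*Proof of Corollary 2.5.* (a) Necessity is Theorem 2.1. For sufficiency, let $r=\dim V$. After an affine change of coordinates, $\Sigma_0=\mathbf I$, $S_0\in\mathbb R^r\times\{0\}$, and $\Sigma=0\oplus\operatorname{diag}(\sigma_{r+1},\dots,\sigma_p)$ with $0\le\sigma_i\le1$. Fit the first $r$ coordinates by Theorem 2.2.

The remaining coordinates are independent standard normals, independent of the first $r$. Give each one a standard normal identity unit without parents, with output weight $\sqrt{1-\sigma_{i,n}}$ and noise variance $\sigma_{i,n}\in(0,1]$, where $\sigma_{i,n}\to\sigma_i$. These units have exactly Gaussian posteriors and add no deficit. Replace all identity units as in Part I above.

(b) The matrix $\Sigma_*$ is singular. By Theorem 2.1, there is $\epsilon>0$ such that $\Delta(\theta)<2\epsilon$ forces $\|\Omega\|_{\rm op}>M$. Theorem 2.2 supplies a network with deficit below $\epsilon$. Padding it with disconnected units and layers preserves its deficit. □

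Part (b) applies even to architectures containing the true network, which maximizes the population likelihood with noise $\Sigma_0$.

One might prevent this divergence by bounding the parameters. For a bounded measurable activation, define

$$
D=\sup_{h,h'}\big|\Omega^{1/2}\{S(h)-S(h')\}\big|\le(\sup\varphi-\inf\varphi)\,\|\Omega\|_{\rm op}^{1/2}\|\mathbf B\|_1,
$$

where $\|\cdot\|_1$ is the entrywise norm. Let $\mathcal O_\Sigma$ consist of the networks with activation $\varphi$, noise covariance $\Sigma$, one hidden layer of at most $p$ units, and $\mathbf B^T\Omega\mathbf B$ diagonal. Their posteriors factorize, so $\Delta^{\rm mf}(\theta')=\operatorname{KL}(g\|\bar f_{\theta'})$ for $\theta'\in\mathcal O_\Sigma$.

**Theorem 2.6.** *There is an absolute constant $C$ such that, for every $p$, every data density $g$, and every network $\theta$ with bounded activation,*

$$
\inf_{\theta'\in\mathcal O_\Sigma}\Delta^{\rm mf}(\theta')\le Ce^{CD^2}\Delta^{\rm mf}(\theta), \tag{2.6}
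$$

$$
\inf_{\mu,\,\mathbf C\succ0}\operatorname{KL}\big(g\,\|\,\mathcal N_p(\mu,\mathbf C)\big)\le Ce^{CD^2}\Delta(\theta). \tag{2.7}
$$

*The factor in (2.6) cannot be replaced by $e^{o(D^2)}$ as $D\to\infty$, even for $p=2$.*

*Proof of Theorem 2.6.* Change coordinates so that $\Sigma=\mathbf I$. Write $a\lesssim b$ for $a\le Ce^{CD^2}b$, where the absolute constant $C$ may change between occurrences. Fix a factorized $q$ with $\epsilon=\operatorname{KL}(gq\|f_\theta)<\infty$. Then $\|\sqrt{f_\theta}-\sqrt{gq}\|_2^2\le\epsilon$ and $\operatorname{KL}(g\|\bar f_\theta)\le\epsilon$.

**Part I: Removing the upper layers.** The next lemma is related to the cut-and-paste argument of Bar-Yossef et al. (2004).

**Lemma 2.7.** *Let $\Psi(x,a,b)$ have unit $L^2$ norm, and let $\Phi=\Phi_1(x,a)\Phi_2(x,b)$. Then, with the left norm taken over $(a,a',b,b')$,*

$$
\Big\|\int\{\Psi(x,a,b)\Psi(x,a',b')-\Psi(x,a,b')\Psi(x,a',b)\}\,dx\Big\|_2\le2\|\Psi-\Phi\|_2 .
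$$

*Proof of Lemma 2.7.* Let $s_1\ge s_2\ge\cdots$ be the singular values of the kernel $\Psi_x$, and put $N=\sum_is_i^2$. The squared norm of the integrand is

$$
2\Big(N^2-\sum_is_i^4\Big)\le4N(N-s_1^2)\le4\|\Psi_x\|_2^2\|\Psi_x-\Phi_x\|_2^2,
$$

since $\Phi_x$ has rank at most one. Apply Minkowski's inequality and then Cauchy–Schwarz in $x$. □

Put $Z=H_1$ and $U=(H_2,\dots,H_L)$, taking $U$ constant if $L=1$. Let $\pi_u$ be the density of $Z$ given $U=u$, which is a product of normals. Let $f_u(x,z)$ and $\bar f_u(x)$ be the corresponding joint and visible densities. Apply Lemma 2.7 to $\sqrt{f_\theta}$ with the split $(z,u)$, using

$$
\int\sqrt{\gamma(x-s)\gamma(x-s')}\,dx=e^{-|s-s'|^2/8}. \tag{2.8}
$$

For an independent copy $U'$ of $U$, we obtain

$$
\tfrac12\mathbb E\|\pi_U-\pi_{U'}\|_1^2\le2\,\mathbb E\Big[1-\Big(\int\sqrt{\pi_U\pi_{U'}}\Big)^2\Big]\le4e^{D^2/4}\epsilon .
$$

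Let $\Phi_u$ be $\sqrt{gq}$ divided by the square root of the prior density of $U$ at $u$. Then $\mathbb E\|\sqrt{f_U}-\Phi_U\|_2^2\le\epsilon$. By convexity and averaging, we can fix $u$ such that

$$
\|\pi_u-\mathbb E\pi_U\|_1^2\lesssim\epsilon,\qquad\|\sqrt{f_u}-\Phi_u\|_2^2\le2\epsilon. \tag{2.9}
$$

For each $x$, the function $\Phi_u$ factorizes over the coordinates of $z$.

From now on $Z\sim\pi_u$. Translate so that $\mathbb ES=0$. Ignoring units with constant contribution, write

$$
S=\sum_jY_jb_j,\qquad |b_j|=1,\qquad a_j=\mathbb EY_j^2>0,
$$

with $Y_j$ independent and centered. Every partial sum is a conditional expectation of $S$, so has norm at most $D$. If $d_j$ is the oscillation of $Y_j$, then $|\sum_j\pm d_jb_j|\le D$. Averaging over signs gives $\sum_jY_j^2\le D^2$, and hence $\sum_ja_j\le D^2$.

Split the first-layer units into $J$ and $J^c$. Let $\alpha$ and $\beta$ be the differences between two independent copies of the respective partial sums. Then $|\alpha\pm\beta|\le D$. Lemma 2.7, (2.8) and (2.9) give

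$$
8\epsilon\ge\mathbb E\big(e^{-|\alpha+\beta|^2/8}-e^{-|\alpha-\beta|^2/8}\big)^2\ge\tfrac14e^{-D^2/4}\,\mathbb E\langle\alpha,\beta\rangle^2 .
$$

Averaging over all subsets $J$ yields

$$
\eta:=\sum_{i\ne j}a_ia_j\langle b_i,b_j\rangle^2\lesssim\epsilon. \tag{2.10}
$$

It now suffices to find, in the required comparison class, a density $f'=\mathbb E\gamma(\cdot-S')$ with $\mathbb ES'=0$, $\mathbb E|S'|^2\le D^2$ and

$$
\int(\bar f_u-f')^2/f'\lesssim\epsilon. \tag{2.11}
$$

Indeed, Jensen's inequality gives $f'\ge e^{-D^2/2}\gamma$. Since $\int\gamma(x-s)^2/\gamma(x)\,dx=e^{|s|^2}$, Minkowski's inequality and (2.9) give $\int(\bar f_\theta-\bar f_u)^2/f'\lesssim\epsilon$. Thus $\chi^2(\bar f_\theta\|f')\lesssim\epsilon$. The Donsker–Varadhan inequality, applied to $\log(\bar f_\theta/f')$, then shows

$$
\operatorname{KL}(g\|f')\le2\operatorname{KL}(g\|\bar f_\theta)+\log\{1+\chi^2(\bar f_\theta\|f')\}\lesssim\epsilon .
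$$

**Part II: Orthogonalizing the first layer.** Order the units so that $a_1\ge a_2\ge\cdots$. Let $\mathbf M$ have columns $\sqrt{a_j}b_j$, and let $\mathbf G=\mathbf M^T\mathbf M$. Then $\|\mathbf G-\operatorname{diag}(a_j)\|_F^2=\eta$. As $\mathbf G$ has rank at most $p$, the Eckart–Young theorem gives $\sum_{j>p}a_j^2\le\eta$. Set $e_j=0$ for $j>p$.

Restrict both matrices to the indices $j\le p$. Take a polar decomposition $\mathbf M=\mathbf W\mathbf G^{1/2}$, where $\mathbf W$ has orthonormal columns $e_j$. In terms of the orthonormal eigenpairs $(\lambda_i,o_i)$ of $\mathbf G$,

$$
\sum_{j\le p}a_j^2|b_j-e_j|^2=\sum_{i,j}a_j(\sqrt{\lambda_i}-\sqrt{a_j})^2o_{ij}^2\le\sum_{i,j}(\lambda_i-a_j)^2o_{ij}^2\le\eta .
$$

Hence $\sum_ja_j^2|b_j-e_j|^2\le2\eta$. Take $S'=\sum_jY_je_j$, which is the signal of a network in $\mathcal O_\Sigma$.

For $k\ge2$, put $T_k=\sum_j(\mathbb EY_j^k)(b_j^{\otimes k}-e_j^{\otimes k})$. Also put $\eta'=\sum_{i\ne j}a_ia_j\langle b_i,e_j\rangle^2$. We have

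$$
|\mathbb EY_j^k|\le a_jD^{k-2},\qquad\|b_j^{\otimes k}-e_j^{\otimes k}\|_F^2\le k|b_j-e_j|^2 .
$$

Expanding the square gives $0\le\|T_2\|_F^2\le5\eta-2\eta'$. The same expansion for general $k$ then gives

$$
\|T_k\|_F^2\le D^{2k-4}(2k\eta+\eta+2\eta')\le(2k+6)D^{2k-4}\eta .
$$

For a power series $F(\xi)=\sum_k\langle F_k,\xi^{\otimes k}\rangle$ with symmetric coefficients, write $F\ll\sum_kc_kr^k$ if $\|F_k\|_F\le c_k$ for all $k$. This relation respects sums and products. Define

$$
m_{j,t}(\xi)=t\,\mathbb Ee^{Y_j\langle b_j,\xi\rangle}+(1-t)\mathbb Ee^{Y_j\langle e_j,\xi\rangle},\qquad\dot m_j=\partial_tm_{j,t},\qquad 0\le t\le1.
$$

Any product of distinct $m_{j,t}$ is the moment generating function of a vector bounded by $2D$, so it is $\ll e^{2Dr}$. The preceding estimates also give

$$
m_{j,t}-1\ll a_jr^2e^{Dr},\qquad\dot m_j\ll a_j|b_j-e_j|r^2e^{Dr},\qquad\sum_j\dot m_j\ll2\sqrt\eta\,r^2e^{Dr}.
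$$

Since $\sum_ja_j^2|b_j-e_j|\le\sqrt{2\eta}\,D^2$ and $D^2r^2\ll2e^{Dr}$,

$$
\partial_t\prod_jm_{j,t}=\Big(\sum_j\dot m_j\Big)\prod_im_{i,t}-\sum_j\dot m_j(m_{j,t}-1)\prod_{i\ne j}m_{i,t}\ll5\sqrt\eta\,r^2e^{5Dr}.
$$

Integrating over $t$ gives the same bound for the difference $F$ of the moment generating functions of $S$ and $S'$. We finish with the standard moment expansion for Gaussian mixtures (see Wu and Yang, 2020). From $\int\gamma(x-s)\gamma(x-s')/\gamma(x)\,dx=e^{\langle s,s'\rangle}$,

$$
\int\frac{(\bar f_u-f')^2}{\gamma}=\sum_kk!\,\|F_k\|_F^2\le25\eta\sum_{n\ge0}(n+2)(n+1)\frac{(25D^2)^n}{n!}\lesssim\epsilon .
$$

This proves (2.11), and therefore (2.6).

**Part III: Gaussian variational factors.** Suppose now that $q$ is Gaussian. Standardize $Z$ under $\pi_u$ and write $Y_j=y_j(Z_j)$. Norms of univariate functions are taken under $\gamma$, with $\|\cdot\|=\|\cdot\|_2$. Let $\Pi$ project onto the orthogonal complement of the polynomials of degree at most two. For a bounded function $y$, define

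$$
\delta(y)^2=\|\Pi y\|^2+\|\Pi(y^2)\|^2 .
$$

We first show that $\sum_j\delta(y_j)^2\lesssim\epsilon$. The following is an elementary relative of the polynomial tail inequality of Nazarov et al. (2003).

**Lemma 2.8.** *If $|w|\le K$ and $Q$ is a polynomial of degree at most two, then $\|\Pi w\|^2\le C(1+K)^2m$, where $m=\mathbb E\min\{1,(w-Q)^2\}$.*

*Proof of Lemma 2.8.* We may assume $0<m<1/100$. Choose $T>2$ with $\mathbb P(z>T)=2m$. The set $\{|w-Q|>1\}$ has probability at most $m$. Each of $[-1,1]$, $[T,T+1]$ and $[-T-1,-T]$ has greater probability, so contains a point where $|Q|\le K+1$. Lagrange interpolation at these points gives $|Q(z)|\le C(K+1)(1+z^2/T^2)$. Consequently,

$$
\|\Pi w\|^2\le\|w-Q\|^2\le C(1+K)^2\big\{m+T^{-4}\mathbb E[z^4;|z|>T]\big\}\le C(1+K)^2m.\qquad\square
$$

Relative to $\gamma(x)\gamma(z)$, the density $f_u$ is $e^\ell$, where $\ell=\langle x,S\rangle-|S|^2/2$. Put

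$$
\xi_j=\langle x,b_j\rangle,\qquad w_j=\xi_jy_j-y_j^2/2,\qquad\tilde\ell=\sum_jw_j .
$$

The difference $I=\tilde\ell-\ell$ does not depend on $x$, and satisfies $|I|\le D^2/2$ and $\mathbb EI^2=\eta/2$. By (2.10), the squared $L^2(\gamma\otimes\gamma)$ distance between $e^{\ell/2}$ and $e^{\tilde\ell/2}$ is $\mathbb E(1-e^{I/2})^2\lesssim\epsilon$.

For fixed $x$, the function $\Phi_u/\sqrt{\gamma(x)\gamma(z)}$ is a multiple of $\prod_je^{Q_j(z_j)/2}$, with each $Q_j$ of degree at most two. Let $\vartheta_j(x)$ be the angle between $e^{w_j/2}$ and $e^{Q_j/2}$. Jensen's inequality gives $\mathbb E_ze^{\tilde\ell}\ge e^{-D^2/2}$. So (2.9) and the formula for the distance from a vector to a line imply

$$
\mathbb E_{x\sim\gamma}\Big[1-\prod_j\cos^2\vartheta_j(x)\Big]\lesssim\epsilon. \tag{2.12}
$$

Choose $J_j=[1/2,1]$ or $[-1,-1/2]$ so that the cross term in $\|\Pi w_j\|^2$ is nonnegative for $\xi_j\in J_j$. On this interval, $\|\Pi w_j\|^2\ge\delta(y_j)^2/4$ and $|w_j|\le D+D^2/2$. Use $|1-e^{s/2}|\ge\min(1,|s|)/3$ and Lemma 2.8, absorbing positive multiples of $e^{Q_j/2}$ into $Q_j$. This gives

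$$
\sin^2\vartheta_j(x)\ge\kappa\,\delta(y_j)^2\,\mathbb I(\xi_j\in J_j),\qquad\kappa=C^{-1}e^{-CD^2}.
$$

Since $\sum_j\delta(y_j)^2\le D^2(1+D^2)$, we may enlarge $C$ so that $\kappa\sum_j\delta(y_j)^2\le1$. For $s_j\ge0$ with $\sum_js_j\le1$, we have $1-\prod_j(1-s_j)\ge\frac12\sum_js_j$. Each $\xi_j$ is standard normal, so (2.12) yields

$$
\sum_j\delta(y_j)^2\lesssim\epsilon. \tag{2.13}
$$

We convert this into a normal approximation by Stein's method, in the interpolation form of Barbour (1990).

**Lemma 2.9.** *Let $\mathbb Ey=0$, $|y|\le D$ and $a=\mathbb Ey^2$. If $k\in C^2$ satisfies $|k''|\le1$ on the closed convex hull of the range of $y$, then*

$$
|\mathbb E[yk(y)-ak'(y)]|\le C(1+D)\sqrt a\,\delta(y).
$$

*Proof of Lemma 2.9.* Extend $k$ to $\mathbb R$ with the same bound. Affine functions contribute zero, so assume $k(0)=k'(0)=0$. Then $T(s)=sk(s)-ak'(s)$ satisfies $|T'(s)|\le3s^2/2+a$. Write

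$$
y=v+\Pi y,\quad v=\alpha z+\beta(z^2-1),\quad\rho=\|y-\alpha z\|,\quad M=\|y^2\|,\quad\delta=\delta(y).
$$

Gaussian integration by parts gives $\mathbb ET(\alpha z)=-\rho^2\mathbb Ek'(\alpha z)$. Since $\alpha^2+\rho^2=a\le M$, the mean value theorem and Cauchy–Schwarz give $|\mathbb ET(y)|\le C\rho M$.

We have $\rho\le\sqrt2|\beta|+\delta$ and $M\le D\sqrt a$. By Hölder's inequality, the Hermite coefficients of $y^2$ of degree at most two are bounded by $C\|y\|_2\|y\|_4=C\sqrt{aM}$. Thus $M\le\delta+C\sqrt{aM}$, which gives $M\le C(a+\delta)$.

Let $\mathrm{He}_n$ be the monic Hermite polynomials. Then $\mathbb E[v^2\mathrm{He}_3]=12\alpha\beta$ and $\mathbb E[v^2\mathrm{He}_4]=24\beta^2$. From $v^2=y^2-(\Pi y)(y+v)$ and $\|y+v\|_4\le CD$, we get $|\alpha\beta|+\beta^2\le C(1+D)\delta$. As $|\beta|\le\sqrt a\le D$ and $\sqrt a\le|\alpha|+\sqrt2|\beta|+\delta$, it follows that $|\beta|\sqrt a\le C(1+D)\delta$. Therefore

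$$
\rho M\le D\sqrt a\,\delta+C|\beta|(a+\delta)\le C(1+D)\sqrt a\,\delta.\qquad\square
$$

Let $\mathbf R=\operatorname{Cov}S$, and let $n_t$ be the density of $\mathcal N_p(0,\mathbf I+(1-t^2)\mathbf R)$ for $0\le t\le1$. We verify (2.11) for $f'=n_0$. For bounded measurable $\psi$ with $\int\psi^2n_0\le1$, put $F_t(s)=\int\psi(x)n_t(x-s)\,dx$. Write $\partial_j$ for the derivative along $b_j$.

Since $\operatorname{Tr}\mathbf R\le D^2$, we have $n_0\ge e^{-D^2/2}n_t$. For $|s|\le D$, Cauchy–Schwarz and Gaussian integration give

$$
|\partial_j^3F_t(s)|^2\le e^{D^2/2}\int\frac{\{\partial_j^3n_t(x-s)\}^2}{n_t(x)}\,dx\le C(1+D^6)e^{3D^2/2}.
$$

The last bound is free of dimension because whitening $n_t$ cannot lengthen $s$ or $b_j$. The heat equation gives

$$
\int\psi(\bar f_u-n_0)=\int_0^1\sum_j\mathbb E\big[Y_j\partial_jF_t(tS)-ta_j\partial_j^2F_t(tS)\big]\,dt .
$$

In the $j$th term, condition on the other units and apply Lemma 2.9 to $y\mapsto\partial_jF_t\big(t(S-Y_jb_j+yb_j)\big)$. By (2.13),

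$$
\Big|\int\psi(\bar f_u-n_0)\Big|\lesssim\sum_j\sqrt{a_j}\,\delta(y_j)\lesssim\sqrt\epsilon .
$$

Taking the supremum over $\psi$ proves (2.11), and hence (2.7).

**Part IV: Sharpness.** Take $p=2$, $\Sigma=\mathbf I$ and $\varphi=\mathbb I_{(0,\infty)}$. Let $\theta$ have three independent standard normal units, with output columns $d(1,0)^T$, $d(0,1)^T$ and $d(2,2)^T$. Put $g=\bar f_\theta$. The signal is uniform on eight points at mutual distances at least $d$, and $D^2=18d^2$.

Let $q(\cdot\mid x)$ be the prior conditioned on the most probable sign pattern given $x$. This is a product density. If that pattern has posterior probability $w(x)\ge1/8$, then

$$
\Delta^{\rm mf}(\theta)\le-\mathbb E\log w(X)\le8\,\mathbb E[1-w(X)]\le8\,\mathbb P(|E|\ge d/2)=8e^{-D^2/144}.
$$

Every network in $\mathcal O_{\mathbf I}$ has independent visible coordinates in some orthonormal basis. Suppose the left side of (2.6) tended to zero along a sequence $d\to\infty$. Rescale by $1/d$ and pass to a convergent subsequence of bases. The uniform law on $\{0,1\}^2\cup\{2,3\}^2$ would then be a product in an orthonormal basis, so the convex hull of its support would be a rectangle. That hull is a hexagon. Hence the left side of (2.6) stays bounded away from zero for large $d$. □

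These results concern the population bound, and do not quantify the bias in a fixed small architecture. We have not settled attainability for ReLU units or for $p=1$, the exact limit set when $\dim V=1$, or the best dependence on $D$ in (2.7).

## References

Anonymous (n.d.). Untitled manuscript on penalized variational estimation in nonlinear Gaussian belief networks.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68:702–732.

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Relat. Fields*, 84:297–322.

Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. arXiv:1903.05789.

Dinh, L., Sohl-Dickstein, J., and Bengio, S. (2017). Density estimation using Real NVP. In *ICLR*.

Frey, B. J. and Hinton, G. E. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.*, 11(1):193–213.

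Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Netw.*, 4:251–257.

Ilin, A. and Valpola, H. (2005). On the effect of the form of the posterior approximation in variational learning of ICA models. *Neural Process. Lett.*, 22:183–204.

Lax, P. D. (1971). Approximation of measure preserving transformations. *Comm. Pure Appl. Math.*, 24:133–135.

Nazarov, F., Sodin, M., and Volberg, A. (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.*, 14:351–366.

Reizinger, P., Gresele, L., Brady, J., von Kügelgen, J., Zietlow, D., Schölkopf, B., Martius, G., Brendel, W., and Besserve, M. (2022). Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416.

Shekhovtsov, A., Schlesinger, D., and Flach, B. (2022). VAE approximation error: ELBO and exponential families. In *ICLR*. arXiv:2102.09310.

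Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007.

Yacoby, Y., Pan, W., and Doshi-Velez, F. (2020). Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124.
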